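# FLOW-AVERAGED PRECONDITIONING: A GENERAL-PURPOSE FAST SOLVER FOR SCALAR DIFFERENCE SCHEMES WITH PIECEWISE SMOOTH COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an iterative method for linear systems $Au=b$ given by a scalar finite difference stencil on a uniform grid of $n=N^d$ points. The stencil coefficients are fixed $C^\infty$ functions of position and mesh size. No symmetry, definiteness, ellipticity, or sign pattern is assumed. For every nonsingular periodic problem and every $\varepsilon>0$, the method reaches relative residual $\tau$ in $O(n^{1+\varepsilon}(1+\|A^{-1}\|/N)\log(2/\tau))$ exact arithmetic operations, with $O(n)$ memory. When $\|A^{-1}\|\ge N$, this improves the standard bound for conjugate gradients on the normal equations by almost a factor of $N$. When $\|A^{-1}\|=O(N)$, the cost is almost linear. Boundaries and coefficient jumps are also allowed, with $\|A^{-1}\|/N$ replaced by a distance-weighted norm of $A^{-1}$. The proof rests on a dichotomy: the inverse of a smooth scheme grows faster than every power of $N$, or the scheme is nearly normal. In the second case, alternate averaging along the flows of its Hermitian and skew-Hermitian parts preconditions it.

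**Key words.** condition (P), difference schemes, domain decomposition, multilevel preconditioning, nonnormal matrices, normal equations, sparse linear systems, superspace

**AMS subject classifications.** 35S05, 65F08, 65F10, 65N22, 65Y20

## 1. Introduction.

Solvers for discretized partial differential equations (PDEs) are usually either fast or general. Fast solvers exploit a known property of the equation, such as ellipticity or a maximum principle. General solvers, such as row projections and conjugate gradients (CG) on the normal equations, converge on every nonsingular system, at a rate governed by its conditioning.

The CARP method of Gordon and Gordon [16] is of the second kind. It was designed for systems with strong convection or indefinite terms, and it was tested on scalar stencils on uniform grids. Its authors sought a parallel, low-memory solver that would be efficient without knowing the type of the equation. They proved convergence and later added CG acceleration [17]. The question remains how fast a solver of this generality can provably be.

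In this paper we show that smoothness of the coefficients is enough to improve on the general bounds. Let $A$ be a nonsingular scalar stencil matrix on a uniform grid of $n=N^d$ points, with fixed, piecewise $C^\infty$ coefficients. Let $\rho$ be one plus the distance, in grid steps, to the nearest boundary or interface. For every $\varepsilon>0$ we reach relative residual $\tau$ in

$$O\big(n^{1+\varepsilon}(1+\kappa_\rho)\log(2/\tau)\big),\qquad \kappa_\rho=\|\rho^{-1/2}A^{-1}\rho^{-1/2}\|, \tag{1}$$

exact arithmetic operations, using $O(n)$ memory. One always has $\kappa_\rho\le\|A^{-1}\|$, and for a smooth periodic problem $\kappa_\rho=\|A^{-1}\|/N$. Nothing is assumed about the symbol of the stencil: it may be complex, surround the origin, and vanish to any order.

We call the method *flow-averaged preconditioning*, or FLAP. Like CARP, it operates on copies of the variables in a superspace and merges the results. Unlike CARP, it performs no Kaczmarz sweeps. Writing a smooth scheme as $H+iG$, with $H,G$ Hermitian, it averages alternately along the flows $e^{itH}$ and $e^{itG}$, using only diagonal matrices and fast Fourier transforms (FFTs).

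These averages precondition $A^*A+AA^*$, whereas the normal equations involve $A^*A$. Our main analytic result closes this gap. If a smooth periodic scheme has $\|A^{-1}\|\le N^K$ for some $K$ and infinitely many $N$, then

$$\|A^*u\|\le C_\varepsilon N^\varepsilon\big(\|Au\|+N^{-1}\|u\|\big)\quad\text{for all }u,\ N,\text{ and }\varepsilon>0. \tag{2}$$

We call this property *near-normality*. The results are asymptotic: the constants are not estimated, and no numerical experiments are reported.

Section 2 reviews earlier work. Section 3 gives the method and the proofs, section 4 gives examples, and section 5 lists open questions.

## 2. Relation to previous work.

For bounded stencil matrices, CG on the normal equations costs $O(n\|A^{-1}\|\log(2/\tau))$. Dereziński, Epperly, and Meyer [10] and Shamir [24] showed that this dependence on conditioning is unavoidable for general matrices accessed through matrix-vector products. Classical nested dissection [15] costs $O(n^{3/2})$ in two dimensions and $O(n^2)$ in three. Nearly linear bounds hold for well-conditioned M-matrices, even with polynomial condition numbers [1], but this class excludes central differences at large cell Péclet numbers.

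Smoothness has mostly been exploited for particular equations. Demanet and Ying [8] invert elliptic operators by a numerical symbol calculus. For the Helmholtz equation there are sweeping preconditioners [12], adapted frames [25], and wavenumber-explicit convergence theorems for Schwarz methods before discretization [14]. There are also solvers that integrate a Schrödinger evolution [7, 13]. We know of no published bound like (1) that is independent of the type of the equation.

Several ingredients of our construction are known. High-order splitting [26] permits long time steps when commutators are small [5, 11]. Products of cosines serve as spectral filters in quantum computing [6]. Smoothing along noncommuting flows goes back to Hörmander [18], and the integration by parts in Lemma 2 is a finite-dimensional form of Malliavin's [20]. The sum over scales follows Bramble, Pasciak, and Xu [3].

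The dichotomy is governed by condition (P) of Nirenberg and Treves [21], from the theory of local solvability. Failure of (P) is known to produce approximate null vectors; see [19, sec. 26.4], [9, 22], and, for matrices, [27]. We quote this direction and transfer it to the grid. Our proof of (2) combines a parametrix in the manner of Treves [28] with the decomposition of Beals and Fefferman [2]. It resembles the subelliptic estimates of [19, Ch. 27], but requires neither principal type nor finite type.

## 3. Mathematical development.

### 3.1. Setting, motivation, and presentation of FLAP.

Let $h=1/N$, with $N\ge2$. Vectors are complex functions on $(\mathbb Z/N\mathbb Z)^d$ with the Euclidean norm, and $(T_ku)(x)=u(x+k)$. Grid functions are identified with diagonal matrices. We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**Definition 1.** A *smooth scheme* is a family of matrices $\sum_k a_k(hx,h)T_k$, indexed by $N$, where $k$ ranges over a fixed finite subset of $\mathbb Z^d$ and $a_k\in C^\infty(\mathbb T^d\times[0,1];\mathbb C)$. Its *symbol* is

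$$a(y,\xi)=\sum_k a_k(y,0)e^{ik\cdot\xi}.$$

**Definition 2.** Fix finitely many disjoint nonempty open sets $\Omega_q\subset\mathbb T^d$, and let $\Gamma$ be the complement of their union. Put $\rho(x)=1+N\operatorname{dist}(hx,\Gamma)$, or $\rho=N$ if $\Gamma$ is empty. A family of matrices $A$ is a *piecewise smooth scheme* if there are smooth schemes $A_q$ and a constant $\rho_0$ such that:

1. $|A_{xx'}|\le\rho_0$, and $A_{xx'}=0$ when $\operatorname{dist}(x,x')>\rho_0$.
2. Row $x$ of $A$ equals row $x$ of $A_q$ whenever $hx\in\Omega_q$ and $\rho(x)\ge\rho_0$.

The equations near $\Gamma$ are thus arbitrary, subject to item 1. A boundary value problem is included by placing its domain in the torus and using identity rows outside it. We set $\tilde A=\rho^{1/2}A\rho^{1/2}$, so that $\kappa_\rho=\|\tilde A^{-1}\|$.

Write $A_q=H_q+iG_q$ with $H_q,G_q$ Hermitian, and let $\operatorname{sinc}x=(\sin x)/x$. The average

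$$\operatorname{sinc}(rH_q)=\frac12\int_{-1}^1e^{irsH_q}\,ds$$

acts roughly as a projection onto the vectors on which $H_q$ is of size $1/r$ or less. FLAP alternates this operation with the one for $G_q$.

**Definition 3.** Fix an integer $p\ge1$. Let $m=m(p)$ be given by Lemma 2 below, and let $J$ be the largest integer with $2^J\le N^{p/(p+1)}$. Put

$$S_{q,r}=\big(\operatorname{sinc}(rH_q)\operatorname{sinc}(rG_q)\big)^m,\qquad Q_{q,0}=I,\qquad Q_{q,l}=Q_{q,l-1}S_{q,2^l}.$$

For $j\ge0$, let $\chi_{q,j}(x)=\cos\frac\pi2(\log_2\rho(x)-j)$ if $hx\in\Omega_q$ and $|\log_2\rho(x)-j|\le1$, and let it be zero otherwise. In this formula, points of $\Gamma$ are counted with $\Omega_1$. The *flow-averaged preconditioner* is

$$M=\sum_{q,j}\ \sum_{l=0}^{\min(j,J)}P_{q,j,l}P_{q,j,l}^*,\qquad P_{q,j,l}=2^{l-j}\chi_{q,j}Q_{q,l}. \tag{3}$$

Note that $\sum\chi_{q,j}^2=1$ and that (3) has $O(\log^2N)$ nonzero terms. The maps $P_{q,j,l}^*$ expand a vector into a superspace, and the maps $P_{q,j,l}$ merge the copies. Appendix A constructs a fast positive definite approximation $\hat M$ of $M$. The algorithm is preconditioned CG for $\tilde A^*\tilde Av=\tilde A^*\rho^{1/2}b$.

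**Algorithm 1 (FLAP).**

**Initialization:** $v^0=0$, $r^0=\tilde A^*\rho^{1/2}b$, $s^0=\hat Mr^0$.

**Iterative step:** With $\mu_k=\langle\hat Mr^k,r^k\rangle$ and $\alpha_k=\mu_k/\|\tilde As^k\|^2$, compute

$$v^{k+1}=v^k+\alpha_ks^k,\qquad r^{k+1}=r^k-\alpha_k\tilde A^*\tilde As^k,\qquad s^{k+1}=\hat Mr^{k+1}+\frac{\mu_{k+1}}{\mu_k}s^k.$$

**Final step:** Output $u=\rho^{1/2}v^k$ once $\|Au-b\|\le\tau\|b\|$.

Throughout, $C$, $c$, and the constants in $O(\cdot)$ are independent of $N$. We write $X\lesssim Y$ if $X\le C_\varepsilon N^\varepsilon Y$ for every $\varepsilon>0$. This notation absorbs powers of $\log N$.

### 3.2. Averaging along two flows.

Sums, products, and adjoints of smooth schemes are smooth schemes. So is $h^{-1}[X,Y]$, because, with $y=hx$,

$$[fT_k,gT_l]=\big(f(y)g(y+hk)-g(y)f(y+hl)\big)T_{k+l}.$$

Hence a nested commutator of $j+1$ smooth schemes has norm $O(h^j)$.

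**Lemma 1.** *Let $Y,Y_1,\dots,Y_k$ be fixed skew-Hermitian smooth schemes, and let $W=e^{t_1Y_1}\cdots e^{t_kY_k}$ with $|t_l|\le t$. For every $p\ge1$, the matrix $WYW^{-1}$ differs from its Taylor polynomial of degree $p-1$ in $(t_1,\dots,t_k)$ by $O((th)^p)$.*

*Proof.* Expand the innermost conjugation to degree $p-1$. Under each subsequent conjugation, expand a term of degree $j$ to the additional degree $p-1-j$. Every remainder is bounded by $t^p$ times the norm of a commutator of $p+1$ schemes. Later conjugations are unitary and preserve this bound. □

We omit the index $q$ in the next lemma.

**Lemma 2 (the flow-averaging lemma).** *There is an integer $m$, depending only on $p$, such that for every smooth scheme $H+iG$,*

$$\|(I-S_r)u\|\le mr(\|Hu\|+\|Gu\|)\qquad(r>0), \tag{4}$$

$$\|HQ_l\|+\|GQ_l\|\le C2^{-l}\qquad(0\le l\le J). \tag{5}$$

*Proof.* The factors $E_k$ of $S_r$ are contractions, and $I-E_1\cdots E_{2m}=\sum_kE_1\cdots E_{k-1}(I-E_k)$. Since $|1-\operatorname{sinc}x|\le|x|$, (4) follows.

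For (5), put $Y_1=iH$ and $Y_2=iG$. For a word $\alpha$ in the letters $1,2$, define $Y_{a\alpha}=[Y_a,Y_\alpha]$. For $1\le r\le N^{p/(p+1)}$, let

$$\|u\|_r=\|u\|+\sum_{1\le|\alpha|\le p}r^{|\alpha|}\|Y_\alpha u\|.$$

Words of length $p+1$ satisfy $r^{p+1}\|Y_\alpha\|\le C$. Differentiating $e^{-tY_a}Y_\alpha e^{tY_a}u$ and applying Gronwall's inequality therefore gives

$$\|e^{tY_a}u\|_r\le e^{C|t|/r}\|u\|_r. \tag{6}$$

We shall choose $m$ so that

$$\|S_ru\|_r\le C\|u\|. \tag{7}$$

The matrix $Q_{l-1}$ is an average of products of flows of total duration at most $2m\cdot2^l$. Thus (6) and (7), with $r=2^l$, imply (5) for $l\ge1$. The case $l=0$ is trivial.

Let $V$ be the real vector space with orthonormal basis $e_\alpha$, $1\le|\alpha|\le p$. Define nilpotent maps by $L_ae_\alpha=e_{a\alpha}$ for $|\alpha|<p$, and $L_ae_\alpha=0$ for $|\alpha|=p$. Let $a_1,a_2,\dots$ be the sequence $1,2,1,2,\dots$, and put

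$$v_k(s)=e^{s_1L_{a_1}}\cdots e^{s_{k-1}L_{a_{k-1}}}e_{a_k}.$$

Consider the images of $e_1,e_2$ under the group generated by the maps $e^{tL_a}$. Their span is invariant under $L_1,L_2$, so it is $V$. Finitely many group elements suffice to span $V$. One alternating product can pass through all of them in turn, pausing at each with two zero parameters. Hence, for some $m_0=m_0(p)$,

$$\Delta(s)=\det\sum_{k=1}^{2m_0}v_k(s)v_k(s)^T$$

is a nonzero polynomial. A sufficiently small negative power of a nonzero polynomial is integrable on a cube; see [4]. Choose an integer $\nu\ge2$ such that $\Delta^{-2/(\nu-1)}$ is integrable on $[-1,1]^{2m_0}$, and set $m=\nu m_0$.

Let $\Xi=(v_1,\dots,v_{2m})$ and $\Sigma=\Xi\Xi^T$. Divide $s\in[-1,1]^{2m}$ into $\nu$ consecutive blocks $s^{(j)}$. The columns of $\Xi$ in block $j$ are the vectors $v_k(s^{(j)})$ multiplied by a common matrix of determinant one. Hence $\det\Sigma\ge\Delta(s^{(j)})$ for every $j$. Taking the geometric mean over any $\nu-1$ blocks shows that $(\det\Sigma)^{-2}$ is integrable on the cube and on each of its faces.

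Now let $W(s)=e^{rs_1Y_{a_1}}\cdots e^{rs_{2m}Y_{a_{2m}}}$, whose mean over the cube is $S_r$. Define a linear map by $\Phi(e_\alpha)=r^{|\alpha|}Y_\alpha$. Since $r(rh)^p\le1$, Lemma 1 gives

$$\partial_kW=\Phi(v_k)W+O(1).$$

For a word $\alpha$ and $0<\lambda\le1$, put $z=\Xi^T(\Sigma+\lambda I)^{-1}e_\alpha$. Uniformly in $\lambda$, we have $|z|+|\nabla z|\le C(\det\Sigma)^{-2}$, and

$$\Phi\big(\Sigma(\Sigma+\lambda I)^{-1}e_\alpha\big)W=\sum_kz_k\partial_kW+O(|z|).$$

Integrate over the cube. Since $\|W\|=1$, integration by parts bounds the integral of the right-hand side by a constant. Letting $\lambda\to0$, dominated convergence gives $\|r^{|\alpha|}Y_\alpha S_r\|\le C$. This proves (7). □

### 3.3. Near-normality.

For a real function $f(y,\xi)$, let $\phi_f^t$ be the flow of $\dot y=\nabla_\xi f$, $\dot\xi=-\nabla_yf$.

**Definition 4.** A symbol $a=f+ig$, with $f,g$ real, *satisfies (P) over an open set $U$* if $g$ does not take both signs on any arc of an orbit of $\phi_f$ contained in $\{f=0,\ y\in U\}$, and the same holds with $f$ and $g$ interchanged.

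We first work on Euclidean space, with points $z=(y,\xi)$. Let $\operatorname{Op}$ denote Weyl quantization with a Planck constant $\hbar\in[c/N,C]$. We write $a\in\mathcal S$ if $a$ and each of its derivatives are bounded, uniformly in $N$ and in all auxiliary indices. The following facts are standard; see [29, Chs. 4, 11] and [19, Ch. 18]. The first two also hold for symbols whose values are Hilbert space operators.

- **(C1)** $\|\operatorname{Op}(a)\|$ is bounded by a constant times the sup norms of finitely many derivatives of $a$.
- **(C2)** $\operatorname{Op}(a)\operatorname{Op}(a')=\operatorname{Op}(aa'+\frac{\hbar}{2i}\{a,a'\})+\hbar^2\mathcal R$, where $\{\cdot,\cdot\}$ is the Poisson bracket. The norm of $\mathcal R$ is bounded bilinearly by the sup norms of finitely many derivatives of $a$ and $a'$, all of order at least two.
- **(C3)** For real $f\in\mathcal S$, $a\in\mathcal S$, and $|t|\le1$, we have $e^{it\operatorname{Op}(f)/\hbar}\operatorname{Op}(a)e^{-it\operatorname{Op}(f)/\hbar}=\operatorname{Op}(a\circ\phi_f^t)+O(\hbar)$.
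- **(C4)** For $\alpha,\beta>0$, a unitary dilation takes the quantization of $a$ with constant $\hbar$ to that of $a(\alpha y,\beta\xi)$ with constant $\hbar/(\alpha\beta)$.

Suppose that $\chi\in\mathcal S$, that the derivatives of $a$ of order at least two are bounded, and that $a,\nabla a$ are bounded on $\operatorname{supp}\chi$. Then (C1) and (C2) give

$$\operatorname{Op}(\chi)\operatorname{Op}(a)=\operatorname{Op}(\chi a)+O(\hbar)=\operatorname{Op}(a)\operatorname{Op}(\chi)+O(\hbar). \tag{8}$$

We start with an ordinary differential equation on a fixed interval $\mathcal I=[0,t_0]$, $t_0\le1$.

**Lemma 3.** *Let $W:\mathcal I\to\mathbb C$ be smooth, with $v=\operatorname{Re}W\ge1$ and $|v^{(j)}|\le C_jN^2$ for all $j$. Let $Rf$ be the solution of $u'+Wu=f$, $u(0)=0$. Then, on $L^2(\mathcal I)$,*

$$\|v^{1/2}Rv^{1/2}\|\le1,\qquad\|vR\|\lesssim1.$$

*Proof.* Multiplying the equation by $\bar u$ and integrating gives $\|v^{1/2}u\|^2\le\|v^{-1/2}f\|\,\|v^{1/2}u\|$. This is the first bound.

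The kernel of $vR$ has modulus $v(t)\exp(-\int_s^tv)$ for $s<t$, and its integral in $t$ is at most one. Fix $j\ge1$ and put $r_0=cN^{-2/j}$, with $c$ small. On an interval $[t-r,t]\subset\mathcal I$ with $r\le r_0$, the function $v\ge1$ is within $1/2$ of a polynomial of degree $j-1$. Equivalence of norms on such polynomials gives $\int_{t-r}^tv\ge crv(t)$. The integral of the kernel in $s$ is therefore at most

$$v(t)\int_0^1e^{-c\min(r,r_0)v(t)}dr\le C/r_0.$$

Schur's test gives $\|vR\|\le CN^{1/j}$, and $j$ is arbitrary. □

**A partition of unity.** We use the following construction twice. Let $\delta(z)\in[\sqrt\hbar,C]$ have a bounded Lipschitz constant, and let $r>0$ be a small constant. Take a Whitney partition of unity subordinate to balls of radius $r\delta/2$ [19, sec. 1.4]. Sort the balls by the power of two $\delta_*$ for which $\delta_*\le\delta<2\delta_*$ at the center. Split each class into boundedly many families whose centers are at least $2\delta_*$ apart, and sum within each family.

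This gives $1=\sum\chi$, with $O(\log N)$ terms. In the rescaled variable $z/\delta_*$, a term $\chi$ belongs to $\mathcal S$ and is supported in balls of radius $r$ about points $z_\mu$. The unit balls about these points are disjoint, and the Planck constant is $\hbar_*=\hbar/\delta_*^2$. If the centers are of finitely many types, we split further so that each family has one type.

Call a symbol $\beta(t,z)$ *tame* if $\beta(t,\cdot)\in\mathcal S$ uniformly in $t$ and $|\partial_t^j\beta|\le C_jN$ for all $j$. Call it *sectorial* if $|\beta|\le C\operatorname{Re}\beta$.

**Lemma 4.** *Let $B(t)=\hbar^{-1}\operatorname{Op}(\beta(t,\cdot))$. The estimate*

$$\|u'\|+\|Bu\|\lesssim\|u'+Bu\|+\|u\|,\qquad u\in H_0^1(\mathcal I;L^2), \tag{9}$$

*with norms in $L^2(\mathcal I;L^2)$, holds in each of the following cases.*

(a) *$\beta$ is tame and sectorial.*

(b) *$\beta=k\gamma$, where $k\in\mathcal S$ is real and independent of $t$, and $\gamma$ is tame and sectorial.*

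(c) *$\beta=g\omega$, where $g,\omega$ and all their $(t,z)$-derivatives are bounded, $\operatorname{Re}\omega\ge c>0$, $g$ is real, and $g(t,z)g(t',z)\ge0$ for all $t,t',z$.*

*Proof.* It suffices to bound either term on the left of (9).

(a) Dilate to Planck constant one, and put $W(t,z)=1+\beta(t,\sqrt\hbar z)/\hbar$ and $v=\operatorname{Re}W$. Then $\operatorname{Op}(W)=B+I$ and $|W|\le Cv$. A nonnegative function $F$ with bounded second derivatives satisfies $|\nabla F|\le C\sqrt F$. Applying this to $C\operatorname{Re}\beta\pm\operatorname{Im}\beta$ gives

$$|\nabla_zW|\le Cv^{1/2},\qquad|\partial_z^\alpha W|\le C_\alpha\quad(|\alpha|\ge2).$$

Let $R(z)$ be the operator of Lemma 3, and put $E(z)=WR$, so that $\|E\|\lesssim1$. We have $\partial R=-R(\partial W)R$ and $\partial E=(I-E)(\partial W)R$. Thus each derivative of $E$ of positive order is a sum of terms

$$\pm(I-E)W_1R\cdots W_lR,\qquad l\ge1,$$

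where the $W_j$ are derivatives of $W$ of positive order. Lemma 3 bounds both $W_jR$ and $W_jRW_{j'}$ by constants. Hence $E$, $\{E,W\}$, and all their derivatives have norm $\lesssim1$.

Since $E(\partial_t+W)=W$ on $H_0^1(\mathcal I)$, facts (C1) and (C2) give

$$\big\|\operatorname{Op}(W)u-\operatorname{Op}(E)\big(u'+\operatorname{Op}(W)u\big)\big\|\lesssim\|u\|.$$

This proves (9). Reversing time proves it for $-\beta$ as well.

(b) We add a variable $s$. Let $K=\operatorname{Op}(k)$, fix $\theta\in C_c^\infty(-1,1)$ of norm one, and put

$$U(t,s)=\theta(s)e^{isK/\hbar}u(t).$$

Let $\gamma_s=\gamma\circ\phi_k^s$ for $|s|\le1$. Extend it to all $s$ by replacing $s$ with a smooth compactly supported function equal to $s$ on $[-1,1]$. Write $D=-i\partial_s$ and $\mathcal L=\partial_t+\operatorname{Op}(\gamma_s)D$. By (C2) and (C3),

$$\|\mathcal LU\|\le\|u'+Bu\|+C\|u\|.$$

Also $\|U'\|=\|u'\|$ and $\|DU'\|\le C\hbar^{-1}\|U'\|$. So the frequencies $|D|\ge2C/\hbar$ contribute at most half the norm of $U'$. It remains to estimate $O(\log N)$ dyadic pieces $\chi(\pm D/\nu)U$, where $\chi\in C_c^\infty(0,\infty)$ and $1\le\nu\le C'/\hbar$, and one piece of bounded frequency.

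The commutator $[\operatorname{Op}(\gamma_s),\chi(D/\nu)]$ has kernel

$$\big(\operatorname{Op}(\gamma_s)-\operatorname{Op}(\gamma_{s'})\big)\,\nu\check\chi(\nu(s-s')).$$

Its $s'$-derivative passes Schur's test uniformly in $\nu$. Thus $[\mathcal L,\chi(D/\nu)]=O(1)$, and the same holds for the other cutoffs. On the piece of bounded frequency, $\mathcal L-\partial_t$ is bounded, which gives the required estimate.

On a dyadic piece, $D=\pm\nu\psi(\pm D/\nu)$ for a fixed nonnegative $\psi\in C_c^\infty$. Let $\sigma$ be the variable dual to $s$. By (C2) and (C4), on this piece $\mathcal L$ equals, up to $O(1)$,

$$\partial_t\pm\nu\operatorname{Op}\Big(\gamma_s\big(t,\sqrt{\hbar\nu}\,z\big)\psi(\pm\sigma)\Big),$$

now quantized in all variables with Planck constant $1/\nu$. The symbol is tame and sectorial, so (a) applies. Summing over the pieces proves (9).

(c) Put $\delta^2=\hbar+\sup_t|g|+\sup_t|\nabla_zg|^2$. Taylor's formula gives $\delta(z+z')\le\delta(z)+C|z'|$, so the partition above is available. Fix a term $\chi$ and rescale, writing $g_*=\delta_*^{-2}g(t,\delta_*z)$ and $\omega_*=\omega(t,\delta_*z)$. Then $B=\hbar_*^{-1}\operatorname{Op}(g_*\omega_*)$, and (8) applies to $\chi$ and $g_*\omega_*$.

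For a small constant $c_1$, each center is of one of three types:

1. $\hbar_*\ge1/3$.
2. $|g_*(t_\mu,z_\mu)|\ge c_1$ for some $t_\mu$.
3. $|g_*(t_\mu,z_\mu)|<c_1$ and $|\nabla_zg_*(t_\mu,z_\mu)|^2\ge1/3$ for some $t_\mu$.

For type 1, $\operatorname{Op}(\chi)B=O(1)$ by (8). For type 2, the sign hypothesis shows that $g_*$ has one sign, for all $t$, on a ball of fixed radius. Let $k_\mu=\pm1$ be this sign.

For type 3, let $k_\mu=g_*(t_\mu,\cdot)$. This function is a coordinate in a cubical chart of fixed size about $z_\mu$. The chart contains the slice $k_\mu=0$ if $c_1$ is small. Since $g_*k_\mu\ge0$, the function $g_*$ vanishes on that slice.

In types 2 and 3, the quotient $g_*/k_\mu$ is therefore smooth and nonnegative near $z_\mu$. Its $z$-derivatives are bounded, and its $t$-derivatives are $O(\delta_*^{-2})=O(N)$. Choose $r$ small compared with these neighborhoods. Multiply $k_\mu$ and $\omega_*g_*/k_\mu$ by nonnegative cutoffs, and sum each over $\mu$. We obtain a symbol $k\gamma$ as in (b) that equals $g_*\omega_*$ on $\operatorname{supp}\chi$.

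By (8), $B_1=\hbar_*^{-1}\operatorname{Op}(k\gamma)$ satisfies $B_1\operatorname{Op}(\chi)=\operatorname{Op}(\chi)B+O(1)$. Applying (b) to $\operatorname{Op}(\chi)u$ gives

$$\|\operatorname{Op}(\chi)Bu\|\lesssim\|u'+Bu\|+\|u\|.$$

Summing over $\chi$ completes the proof. □

**Lemma 5 (the near-normality lemma).** *Let $a\in\mathcal S$ satisfy (P) over $U$. Let $\zeta=\zeta(y)\in\mathcal S$ be supported at distance at least $c>0$ from the complement of $U$. Then*

$$\|\zeta\operatorname{Op}(\bar a)u\|\lesssim\|\operatorname{Op}(a)u\|+\hbar\|u\|.$$

*Proof.* Use the partition for $\delta^2=\hbar+|a|+|\nabla a|^2$. Multiply each term by $\zeta$ and discard the balls that miss its support. Fix a resulting term $\chi$, and put $a_*=\delta_*^{-2}a(\delta_*z)=f+ig$. Dilation preserves (P), and it suffices to prove

$$\|\operatorname{Op}(\chi)\operatorname{Op}(\bar a_*)u\|\lesssim\|\operatorname{Op}(a_*)u\|+\hbar_*\|u\|. \tag{10}$$

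If $\hbar_*\ge1/3$, this follows from (8). If $|a_*|\ge c_1$ at the centers, then for small $r$,

$$\operatorname{Op}(\chi)\operatorname{Op}(\bar a_*)=\operatorname{Op}(\chi\bar a_*/a_*)\operatorname{Op}(a_*)+O(\hbar_*),$$

which also gives (10). In the remaining case, $|a_*|<c_1$ and $|\nabla a_*|^2\ge1/3$ at the centers. After splitting the family and multiplying $a$ by $i$ if necessary, we may assume $|\nabla f|^2\ge1/6$ there.

About each center, choose a cubical chart of fixed small size, with coordinates $(t,f,z')$ in which $\phi_f$ is translation in $t$. The chart lies over the rescaled set $U$, and it contains the slice $f=0$ if $c_1$ is small. Write

$$g=g_0+ef,\qquad g_0=g(t,0,z'),$$

with $e$ smooth and real. By (P), $g_0$ does not change sign along any orbit in the chart.

Multiply $g_0$ and $e$ by a nonnegative cutoff equal to one within distance $r$ of the center and zero beyond $2r$. Cut off $f$ similarly between $3r$ and $4r$. Sum over the centers, keeping the names $g_0,e,f$ for the resulting elements of $\mathcal S$. Put

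$$\omega=(1+ie)^{-1},\qquad a_1=f+ig_0\omega.$$

Then $\operatorname{Re}\omega\ge c$, and $a_1=\omega a_*$ on $\operatorname{supp}\chi$. For a small fixed $t_0$, an orbit of duration $t_0$ that meets $\operatorname{supp}g_0$ stays within distance $3r$ of one center. Hence $\beta=-(g_0\omega)\circ\phi_f^t$ satisfies the hypotheses of Lemma 4(c).

Apply that lemma to $V(t)=\theta(t)e^{it\operatorname{Op}(f)/\hbar_*}v$, where $\theta\in C_c^\infty(0,t_0)$ has norm one. By (C3),

$$V'+BV=\frac{i}{\hbar_*}\theta(t)e^{it\operatorname{Op}(f)/\hbar_*}\operatorname{Op}(a_1)v+O(\|v\|),$$

and $\|BV\|=\hbar_*^{-1}\|\operatorname{Op}(g_0\omega)v\|+O(\|v\|)$. Therefore

$$\|\operatorname{Op}(g_0\omega)v\|\lesssim\|\operatorname{Op}(a_1)v\|+\hbar_*\|v\|.$$

Since $\bar a_1=a_1-i(1+\bar\omega/\omega)g_0\omega$, the same bound holds for $\|\operatorname{Op}(\bar a_1)v\|$. Finally, take $v=\operatorname{Op}(\chi)u$. By (8), up to $O(\hbar_*)$,

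$$\operatorname{Op}(a_1)\operatorname{Op}(\chi)=\operatorname{Op}(\chi\omega)\operatorname{Op}(a_*),$$

$$\operatorname{Op}(\chi)\operatorname{Op}(\bar a_*)=\operatorname{Op}(1/\bar\omega)\operatorname{Op}(\bar a_1)\operatorname{Op}(\chi).$$

These relations give (10). □

### 3.4. Convergence proofs.

We now return to the grid. The scheme $A_q$ has the continuous counterpart

$$(\mathbf Au)(y)=\sum_ka_k(y,h)u(y+hk),\qquad u\in L^2(\mathbb R^d).$$

Its Weyl symbol, with Planck constant $h$, is $\sum_ka_k(y-hk/2,h)e^{ik\cdot\xi}$. This symbol has an expansion in powers of $h$ whose leading term is the symbol of $A_q$.

**Lemma 6.** *Suppose that the symbol of $A_q$ satisfies (P) over $\Omega_q$. If $r\ge1$ and $v$ is supported where $hx\in\Omega_q$ and $\rho(x)\ge r$, then*

$$\|A_q^*v\|\lesssim\|A_qv\|+r^{-1}\|v\|.$$

*Proof.* The claim is trivial for bounded $r$, and we may assume $r\le CN$. Choose a smooth periodic $\zeta$, supported in $\Omega_q$, with derivatives of order $j$ bounded by $C_j(rh)^{-j}$. Let it vanish within distance $rh/4$ of $\Gamma$ and equal one at the points of $\Omega_q$ beyond distance $rh/2$. If $\Gamma$ is empty, take $\zeta=1$. Rescaling $y$ by $rh$ changes the Planck constant to $1/r$, and Lemma 5 gives

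$$\|\zeta\mathbf A^*u\|\lesssim\|\mathbf Au\|+r^{-1}\|u\|.$$

Extend $v$ periodically and take $u(y)=\sum_{|x|\le R}v(x)\theta((y-hx)/\lambda)$, where $\theta$ is a bump function. Normalize, let $\lambda\to0$, and then let $R\to\infty$. This yields the same inequality for $A_q$ and $v$. For large $r$, $\zeta(hx)=1$ on the support of $A_q^*v$. □

When (P) fails, we use the semiclassical form of the Moyer–Hörmander theorem, proved by Pravda-Starov [22] and restated in [23]:

*Let $a_h\in\mathcal S$ have an asymptotic expansion in powers of $h$ with leading term $f+ig$. Suppose that $g$ is positive at the start and negative at the end of an arc of an orbit of $\phi_f$ in $\{f=0\}$. For every $K$ and every neighborhood of the arc, there are unit vectors $u_h\in L^2(\mathbb R^d)$, defined for all small $h$, with frequency set in that neighborhood and $\|\operatorname{Op}(a_h)u_h\|=O(h^K)$. The quantization has Planck constant $h$.*

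**Theorem 1.** *Let $A$ be a piecewise smooth scheme.*

(a) *If the symbol of every $A_q$ satisfies (P) over $\Omega_q$, then the ratio of the extreme eigenvalues of $M(\tilde A^*\tilde A+I)$ is $O(N^{2/p})$.*

(b) *Otherwise, the smallest singular value of $A$ is $O(N^{-K})$ for every $K$.*

*Proof.* (a) For $\chi=\chi_{q,j}$ we have

$$\|\tilde A\chi-\rho\chi A_q\|\le C,\qquad\|2^jA_q\chi-2^j\rho^{-1}\chi\tilde A\|\le C. \tag{11}$$

Both matrices have bounded stencils, so it is enough to bound their entries. This is immediate for bounded $j$. For large $j$, the relevant rows of $A$ and $A_q$ coincide. In these rows $\rho$ is comparable to $2^j$, while $\chi$ and $\log\rho$ vary by $O(2^{-j})$ across a stencil. This proves (11).

By (5) and the first bound in (11),

$$\|\tilde AP_{q,j,l}\|+\|P_{q,j,l}\|\le C2^{l-j}(2^{j-l}+1)\le C.$$

Thus the largest eigenvalue is $O(\log^2N)$.

For the smallest, fix $u$, write $j'=\min(j,J)$, and put

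$$z_{q,j,l}=2^{j-l}(I-S_{q,2^{l+1}})\chi_{q,j}u\quad(l<j'),\qquad z_{q,j,j'}=2^{j-j'}\chi_{q,j}u.$$

The sum over $l$ telescopes, so $\sum P_{q,j,l}z_{q,j,l}=\sum\chi_{q,j}^2u=u$. For $l<j'$, inequality (4), Lemma 6, and the second bound in (11) give

$$\|z_{q,j,l}\|\le C2^j\big(\|A_q\chi_{q,j}u\|+\|A_q^*\chi_{q,j}u\|\big)\lesssim\|\tilde Au\|+\|u\|.$$

Also $\|z_{q,j,j'}\|\le CN^{1/(p+1)}\|u\|$. By the Cauchy–Schwarz inequality,

$$\langle M^{-1}u,u\rangle=\sum\langle P_{q,j,l}^*M^{-1}u,z_{q,j,l}\rangle\le\langle M^{-1}u,u\rangle^{1/2}\Big(\sum\|z_{q,j,l}\|^2\Big)^{1/2}.$$

Hence $\langle M^{-1}u,u\rangle\lesssim N^{2/(p+1)}(\|\tilde Au\|^2+\|u\|^2)$, which proves (a).

(b) Multiplying by $i$ and taking the adjoint preserve singular values. We may therefore assume that the symbol of $A_q$ has an arc over $\Omega_q$ as in the quoted theorem. Modulo the lattice $\mathbb Z^d\times2\pi\mathbb Z^d$, an orbit is injective or periodic. In the periodic case, shorten the arc by whole periods. The arc then has a compact neighborhood $\mathcal U$, lying over $\Omega_q$, that is disjoint from its nonzero lattice translates.

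Apply the quoted theorem to the symbol of $\mathbf A$, altered away from $\mathcal U$ to equal one near infinity. Let $\chi\in C_c^\infty(\operatorname{int}\mathcal U)$ equal one near the frequency set. Ellipticity at infinity gives $u_h=\operatorname{Op}(\chi)u_h+O(h^K)$. Thus $v=\operatorname{Op}(\chi)u_h$ satisfies $\|v\|\to1$ and $\|\mathbf Av\|=O(h^K)$.

Define $(Zv)(x)=h^{d/2}\sum_{k\in\mathbb Z^d}v(hx+k)$, so that $A_qZ=Z\mathbf A$. Poisson summation gives

$$\|Zv\|^2=\sum_{k,l\in\mathbb Z^d}\int v(y+k)\overline{v(y)}\,e^{2\pi il\cdot y/h}\,dy=\|v\|^2+O(h^\infty).$$

The last equality holds because the terms with $(k,l)\ne0$ pair functions localized in disjoint translates of $\mathcal U$. The same identity holds for $\mathbf Av$. Finally, $Zv=O(h^\infty)$ outside a compact subset of $\Omega_q$, so $(A-A_q)Zv=O(h^\infty)$. Hence $\|Zv\|\to1$ and $\|AZv\|=O(h^K)$. □

For a smooth periodic scheme, Theorem 1(b) and Lemma 6 with $r=N$ prove (2).

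**Theorem 2.** *Let $A$ be any piecewise smooth scheme, and let $\varepsilon>0$. The parameters of FLAP can be chosen so that, whenever $A$ is nonsingular, for every $b$ and $0<\tau<1$ it finds $u$ with $\|Au-b\|\le\tau\|b\|$ in at most*

$$Cn^{1+\varepsilon}(1+\kappa_\rho)\log(2/\tau)$$

*operations, storing $O(n)$ numbers. Arithmetic and elementary functions are exact and have unit cost. The constant depends only on $\varepsilon$ and the data in Definition 2.*

*Proof.* Take $p>2/\varepsilon$. By Appendix A, an iteration can be performed in $O(nN^{\varepsilon/2})$ operations and $O(n)$ memory. Moreover, $\hat M$ is positive definite, and $M/2\le\hat M\le2M$ for large $N$. CG always terminates within $n$ iterations, which disposes of bounded $N$.

In case (a) of Theorem 1, use

$$\tilde A^*\tilde A\le\tilde A^*\tilde A+I\le(1+\kappa_\rho^2)\tilde A^*\tilde A.$$

The energy norm of the CG error is $\|\rho^{1/2}(Au-b)\|$, and $1\le\rho\le CN$. The standard CG estimate shows that $O(N^{1/p}(1+\kappa_\rho)\log(N/\tau))$ iterations suffice.

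In case (b), $\kappa_\rho\ge\|A^{-1}\|/\max\rho\ge n$ for large $N$, and finite termination gives the bound. □

No acceleration is claimed in case (b). Its role is to show that condition (P) excludes no polynomially conditioned family, so the algorithm never has to test it.

## 4. Examples and discussion.

### 4.1. Periodic problems.

For a first-order equation, the discrete operator is $h^{-1}A$, and the usual $\ell^2$ stability condition is $\|A^{-1}\|=O(N)$. Theorem 2 says that every smooth periodic scalar scheme that is stable in this sense can be solved in $O(n^{1+\varepsilon}\log(2/\tau))$ operations.

Condition (P) holds for every symbol with $\operatorname{Im}a=0$, however indefinite or degenerate. It also holds for symbols such as $\sin\xi_1+ig(y)\sin\xi_2$ with $g\ge0$, whose values can surround the origin.

### 4.2. Central differences with Dirichlet conditions.

The next example shows that $\kappa_\rho$ can be small when there is a boundary. Take $\Omega_1=(0,1/2)^d$ and $N$ even. On the interior points, with zero boundary values, let

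$$A=\gamma\sum_{l=1}^d(2-T_{e_l}-T_{-e_l})+\frac12\sum_{l=1}^dw_l(hx)(T_{e_l}-T_{-e_l}).$$

This is the central difference scheme of [16], refined at a fixed cell Péclet number. The constant $\gamma>0$ may be arbitrarily small.

**Proposition 1.** *If each $w_l$ is smooth, real, and nonzero on the closed box, then $\kappa_\rho=O(\log N)$ for large $N$.*

*Proof.* The exterior identity rows contribute one to the norm. Since $A$ is real, take $u$ real and supported in the interior. Put

$$D_l=T_{e_l}-I,\qquad\mathcal D=\sum_l\|D_lu\|^2,\qquad\mathcal E=\sum_x|Au|\,|u|.$$

For a real weight $\omega$, summation by parts gives

$$\langle Au,\omega u\rangle=\sum_{l,x}\Big(\gamma(T_{e_l}\omega)(D_lu)^2+\gamma(D_l\omega)uD_lu-\tfrac12D_l(\omega w_l)\,u(u+D_lu)\Big).$$

First take $\omega=\exp(-Khx_1\operatorname{sign}w_1)$, with $K$ a large constant. The right-hand side is at least $c(\mathcal D+h\|u\|^2)-Ch\|u\|\mathcal D^{1/2}$. Hence $\mathcal D+h\|u\|^2\le C\mathcal E$ for large $N$.

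Next let $\omega$ be the indicator of $\{x_l\le s\}$, and put $\sigma=\sum_{x_l=s}u^2$. Since $w_l$ has one sign,

$$\sigma\le C\big(\mathcal E+\mathcal D+h\|u\|^2+(\sigma\mathcal D)^{1/2}\big),$$

so $\sigma\le C\mathcal E$. Summing over the slices parallel to each face gives

$$\|\rho^{-1/2}u\|^2\le C\mathcal E\log N\le C\log N\,\|\rho^{1/2}Au\|\,\|\rho^{-1/2}u\|.\qquad\square$$

The velocity fields of test problems 2 and 5 in [16], rescaled to the box, satisfy this hypothesis. FLAP solves the corresponding families in almost linear time.

## 5. Conclusions and further research.

A single preconditioner, defined without reference to the type of the PDE, gives the bound (1) for all scalar piecewise smooth difference schemes. Polynomial conditioning forces near-normality, and near-normality allows the two Hermitian parts of a scheme to be treated separately. The method uses linear memory, and its operations are parallel ones: FFTs, diagonal scalings, sums, and stencil products.

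The result has limits. For a diffusion-dominated periodic problem with $\|A^{-1}\|$ of order $N^2$, the bound is weaker than that of multigrid. Boundaries can reduce the gain to less than a factor of $N$. The integer $m(p)$ from Lemma 2 may be very large, and rounding errors have not been analyzed.

Two questions seem most important. One is whether the theorem extends to systems of PDEs, whose stencil matrices no longer commute to leading order. The other is whether $\kappa_\rho$ can be replaced by $\|A^{-1}\|/N$ for problems with reflecting boundaries.

## Appendix A. Implementation details for FLAP.

**1. Splitting a Hermitian scheme.** Write a Hermitian smooth scheme as $X=\sum_k(c_kT_k+(c_kT_k)^*)$. Choose a constant $\mu>\sup|c_k|$, and put

$$z=\frac{c_k+2\mu}{4\mu},\qquad\zeta_\pm=z\Big(1\pm i\sqrt{|z|^{-2}-1}\Big).$$

Since $1/4\le|z|\le3/4$, the functions $\zeta_\pm$ are smooth. They have modulus one, and $c_k=2\mu(\zeta_++\zeta_--1)$. Thus $X$ is a sum of boundedly many smooth schemes $X_j=2\mu(V_j+V_j^*)$, where $V_j=\zeta T_k$ and $|\zeta|=1$.

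**2. Exponentials of the pieces.** On each cycle of $x\mapsto x+k$, a diagonal unitary similarity turns $V_j$ into a scalar multiple of the cyclic shift. The similarity is obtained from partial products of $\zeta$. Hence $e^{itX_j}$ can be applied exactly, for any $t$, by diagonal scalings and FFTs in $O(n\log N)$ operations.

**3. Exponentials of $X$.** For every $p'$ there is a product $U(t)$ of boundedly many factors $e^{it\beta_lX_{j_l}}$, with real $\beta_l$, that agrees with $e^{itX}$ through order $t^{p'}$ [26]. The Taylor polynomial of degree $p'-1$ of $U'U^{-1}$ is then $iX$. Lemma 1 gives $\|U'U^{-1}-iX\|\le C(|t|h)^{p'}$. Integrating and composing $s$ steps, we obtain

$$\|U(t/s)^s-e^{itX}\|\le CNs^{-p'}\qquad(|t|\le N).$$

Take $s=\lceil N^{\varepsilon/4}\rceil$ and $p'\ge20/\varepsilon$. The result is a unitary approximation with error $O(N^{-4})$.

**4. Averages.** Use Viète's identity

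$$\operatorname{sinc}(rX)=\operatorname{sinc}(2^{-K}rX)\prod_{j=1}^K\frac{e^{i2^{-j}rX}+e^{-i2^{-j}rX}}2,\qquad K=\lceil3\log_2N\rceil.$$

For $r\le N$, the first factor is $I+O(N^{-4})$. Drop it, and approximate the exponentials by step 3. Each remaining factor averages two copies of a vector and is a contraction.

**5. The preconditioner.** These substitutions give matrices $\hat P_{q,j,l}$ with error $O(N^{-4}\log^2N)$. Put $\hat M=\sum\hat P_{q,j,l}\hat P_{q,j,l}^*$. The terms with $l=0$ are exact, so both $M$ and $\hat M$ are at least $cN^{-2}I$. Since $\|\hat M-M\|=O(N^{-4}\log^4N)$, we have $M/2\le\hat M\le2M$ for large $N$. Applying $\hat M$ costs $O(nN^{\varepsilon/4}\log^5N)$. Processing the terms one at a time requires only boundedly many vectors.
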